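# The Exact Convergence Margin of Finite Deep Model Predictive Control under Continuous Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep model predictive control (MPC) has a convergence guarantee when the reconstruction error of its network is at most a small multiple of $\|x\|^2$. We determine how far this hypothesis can be relaxed for control affine plants with a continuous matched uncertainty, a stabilizable linearization and a tame nominal model. Tame means definable from arithmetic, the exponential and the restricted sine. A controller is called finite if it stores a fixed number of exact reals and updates them by tame maps, as deep MPC does.

Let $\beta^*$ be the margin of robust control against arbitrary time-varying disturbances of size $\beta\|x\|$. For $\beta<\beta^*$, a variant of deep MPC tolerates the error $\beta\|x\|$, locally and for small output weights. For each $\beta>\beta^*$, we construct one time-invariant continuous uncertainty, bounded by $\beta\|x\|$ and of arbitrarily small amplitude, on which every finite controller fails from a dense set of initial states. This includes controllers designed with knowledge of the uncertainty. In contrast, a replay buffer that grows without bound, however slowly, gives local convergence for all continuous uncertainties of small amplitude.

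**Index Terms:** deep learning, model predictive control, adaptive control, fundamental limitations.

## I. Introduction

A robust controller treats a modeling error as a disturbance that may change freely in time. A learning controller uses the fact that the error is a fixed function of the state. It is natural to ask how much this fact is worth when the controller has a fixed size.

Mishra, Gasparino, Velasquez and Chowdhary [1] combine tube MPC with a deep neural network. The output layer adapts at every step, and the hidden layers are retrained from a finite replay buffer. Their Theorem 1 gives convergence to the origin under a small-disturbance condition, a condition on the nominal decay rate, and a bound $\|\varepsilon_j(x)\|\le\beta\|x\|^2$ on the reconstruction error, with $\beta$ small. More recently, Köhler [2] bounds the tracking error of adaptive MPC by the disturbance energy. Li [3] shows that a least-squares regulator with neural models tolerates sufficiently small unmodeled dynamics. These robustness conditions are sufficient, and leave open what a larger network or a better training rule could tolerate.

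Impossibility results for adaptive feedback include those of Xie and Guo [4], Zhang and Guo [5], and Liu [6]. They concern all causal controllers and the loss of boundedness. They cannot settle our question, because on a compact set a controller with unlimited memory handles every small continuous uncertainty. The converse of Poolla and Ting [7] concerns dynamic uncertainty. Shakouri, Heidema and van Waarde [8] prove limitations of static and of linear dynamic feedback. They also show that two real controller states stabilize any compact set of stabilizable linear plants.

This article gives a converse for nonlinear dynamic controllers of any finite size. A lower bound on function approximation would not suffice. The controller observes the uncertainty exactly at every visited state, influences which states are visited, and can pack unlimited information into one real number. If the uncertainty vanishes at the origin, a single exact cancellation may bring the plant to rest forever.

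Under the assumptions of Section II, our contributions are as follows.

(a) Against a given finite architecture, a fixed continuous function of the state can imitate every bounded disturbance sequence, to any prescribed accuracy and from suitable initial states (Theorem 1).

(b) For local convergence with small weights, the quadratic bound of [1] can be relaxed to $\beta\|x\|$ for every $\beta<\beta^*$. For every $\beta>\beta^*$, one continuous uncertainty defeats all finite controllers (Theorem 2).

(c) For uncertainties of small amplitude, this limit disappears under any unbounded growth of the buffer (Theorem 3).

The main results are (a) and the negative half of (b). To our knowledge they are new. The positive results adapt known tools: relative dead zones [9], set-induced Lyapunov functions [10] and nearest-neighbor feedback [4].

Tameness has been used to study neural networks [11] and closed-form controllers [12]. Our series of functions with plateaus follows Schoenberg's space-filling curve [13]. Lemma 1 is related to theorems on homogeneous boxes for tame relations [14], [15]. What we need in addition is a bound for each coordinate that depends only on its distance from the last one, which makes an infinite horizon possible.

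### Organization

Section II states the problem. Section III defines finite controllers and constructs the uncertainty. Section IV introduces the margin, and Section V shows that it is the threshold for convergence. Sections VI and VII contain examples and conclusions. All proofs are in the appendix.

### Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudo-inverse. The first unit vector of $\mathbb R^m$ is $\mathbf e$.

A set is *tame* if it is described by a first-order formula over the reals that uses real constants, $+$, $\cdot$, $<$, $\exp$, and the sine restricted to $[0,\pi]$. A map is tame if its graph is. Polynomials, ReLU, tanh and singular values are tame. Tameness is preserved by composition, differentiation, finite case distinctions and selection of the lexicographically first optimizer of a tame problem.

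## II. Problem setup

As in [1], the plant is
$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h(x_t)\big),\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^m. \tag{1}$$
The following conditions hold throughout.

- **(1-a)** The state constraint set $\mathcal X$ is compact and tame, and has the origin in its interior. The input set is $\mathbb U=\{u:\|u\|_\infty\le u_{\max}\}$ with $u_{\max}>0$.
- **(1-b)** On $\mathcal X$, the known maps $f,g$ are continuous and tame, and $\operatorname{rank}g=m$.
- **(1-c)** We have $f(0)=0$, the derivative $A=Df(0)$ exists, and $(A,B)$ is stabilizable, where $B=g(0)$.
- **(1-d)** The uncertainty $h$ is continuous.

Tameness and (1-c) are additions to the setting of [1]. Its wing-rock model satisfies both.

A trajectory is stopped if it leaves $\mathcal X$. An initial state is *regulated* if its trajectory stays in $\mathcal X$ and tends to zero, with all inputs in $\mathbb U$. After each step the controller can compute
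$$h(x_t)=g(x_t)^\dagger\big(x_{t+1}-f(x_t)\big)-u_t.$$

Let $\phi_j$ be the feature map after the $j$th training of the hidden layers. We use the network representation of [1].

**Assumption 1.** For all $j$ and $x\in\mathcal X$,
$$h(x)=W^{*\top}\phi_j(x)+\varepsilon_j(x),\qquad 1\le\|\phi_j(x)\|\le\sigma.$$
The $l$th column of $W^*$ has norm at most a known number $\bar W_l$. We put $u^a_{\max}=\sigma(\sum_l\bar W_l^2)^{1/2}$.

**Problem Statement 1.** Find the exponents $p$ and constants $\beta$ for which a bound $\|\varepsilon_j(x)\|\le\beta\|x\|^p$ allows some controller of fixed size to regulate a neighborhood of the origin.

## III. Learning based controllers

### A. Finite controllers

**Definition 1.** An *architecture* is a pair $(\kappa,F)$ of tame maps on a Euclidean space, with $\kappa$ taking values in $\mathbb U$. A *finite controller* consists of an architecture, an initial memory $z_0$ and an arbitrary sequence of vectors $(\xi_t)$, all fixed independently of $x_0$. It acts by
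$$u_t=\kappa(x_t,z_t,\xi_t),\qquad z_{t+1}=F(x_t,z_t,\xi_t). \tag{2}$$

The maps may be discontinuous, and the entries of $z_t$ may be unbounded. Both $z_0$ and $(\xi_t)$ may depend on $h$.

Algorithm 1 of [1] has this form when activations and tie-breaking are tame and the number of gradient steps per sampling period is bounded. The memory holds the weights on both machines, the optimizer state, the buffer, the reference trajectory and the last state and input. The signal $\xi_t$ carries the training schedule and the sampled minibatch indices. Exact global minimization of a tame training loss is also allowed.

We use one published fact. It follows from the o-minimality of the real exponential field with restricted analytic functions [16] and the uniform finiteness theorem [17, Ch. 3].

**Fact 1.** For every tame $Z\subset\mathbb R\times\mathbb R^q$ there is an integer $M$ such that every section $\{y:(y,\vartheta)\in Z\}$ has at most $M$ boundary points.

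Consider a tame recursion driven by scalars $y_t$:
$$\zeta_{t+1}=\Phi(\zeta_t,\xi_t,y_t). \tag{3}$$

**Lemma 1.** *Let $\pi_0,\pi_1,\dots$ be tame functions of $\zeta$, each with finitely many values. There are positive integers $M_0,M_1,\dots$ with the following property.*

*Take any $T\ge0$, $\zeta_0$ and $(\xi_t)$. For $0\le t\le T$, let $\mathcal L_t$ be a list of $M_{T-t}$ disjoint compact intervals. Then there are $J_t\in\mathcal L_t$ such that each $\pi_{T-t}(\zeta_{t+1})$, $0\le t\le T$, is constant as $(y_0,\dots,y_T)$ ranges over $J_0\times\dots\times J_T$.*

### B. Construction of the uncertainty

The uncertainty will read its own value from remote digits of $\|x\|^2$. Fix $0<\delta\le1/2$. Let $D$ be a finite subset of the closed unit ball of $\mathbb R^m$ such that every point of the ball is within $\delta$ of $D$.

Fix a continuous, piecewise linear, 1-periodic map $\Lambda$ from $\mathbb R$ to this ball. We require that, for each $v\in D$, it equal $v$ on a closed subinterval of $[0,1]$ of length $1/(2|D|)$.

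The next lemma lets the digits of $y_t$ record a quantity that the recursion computes only later.

**Lemma 2.** *Let $\chi_1,\chi_2,\dots$ be tame functions of $\zeta$ with values in $D$. Let $I$ be a tame function of $\zeta$ with values in a finite family of compact intervals of length $\ell>0$.*

*There are numbers $G_1,G_2,\dots$ such that the following holds whenever $N_1\ge G_1$ and $N_k\ge G_kN_{k-1}$ for $k\ge2$. For every $\zeta_0$ and $(\xi_t)$, some sequence $(y_t)$ in (3) satisfies*
$$y_t\in I(\zeta_t),\qquad \Lambda(N_ky_t)=\chi_k(\zeta_{t+2})\qquad(t\ge0,\ k\ge1). \tag{4}$$

Let $\rho:\mathbb R^d\to[0,\bar\rho]$ be continuous and tame, and put $\rho_k=\min\{\rho,2^{-k}\bar\rho\}$. For positive integers $N_0=1,N_1,N_2,\dots$, define
$$h(x)=\sum_{k=1}^\infty\big(\rho_{k-1}(x)-\rho_k(x)\big)\,\Lambda\big(N_k\|x\|^2\big). \tag{5}$$
The series converges uniformly, so $h$ is continuous, and $\|h\|\le\rho$. Let $h_i$ be the sum of the first $i$ terms, with $h_0=0$. Each $h_i$ is tame on $\mathcal X$, so a finite controller can cancel it. The remainder, however, can act as an opponent who sees the control input.

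**Proposition 1.** *Fix $i\ge0$, the integers $N_1,\dots,N_i$, an architecture, a tame map $S(x,u,\xi)\in\mathbb R^m$ and $\eta>0$. There are $G_{i+1},G_{i+2},\dots$ such that the following holds whenever $N_k\ge G_kN_{k-1}$ for all $k>i$.*

*For every $z_0$, $(\xi_t)$ and $\bar x\in\mathcal X$, there is $x_0$ with $\|x_0-\bar x\|\le\eta$ for which the closed loop (1), (2), (5) satisfies*
$$\|h(x_t)-h_i(x_t)-S_t\|\le\eta,\qquad S_t:=S(x_t,u_t,\xi_t),$$
*at all times before the first failure of the condition*
$$x_t\in\mathcal X\quad\text{and}\quad\|S_t\|+\eta\le(1-\delta)\rho_i(x_t). \tag{6}$$

**Theorem 1.** *Fix an architecture, numbers $\mu,\eta>0$ and a tame map $S$ with $\|S\|\le\mu$. There is a continuous $h$ with $\|h\|\le\mu+2\eta$ and the following property. For every $z_0$, $(\xi_t)$ and $\bar x\in\mathcal X$, some $x_0$ within $\eta$ of $\bar x$ gives*
$$\|h(x_t)-S(x_t,u_t,\xi_t)\|\le\eta$$
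*for as long as the state remains in $\mathcal X$.*

In particular, let $S$ read an extra component of $\xi_t$ that the controller ignores, projected onto the ball of radius $\mu$. Then one function $h$ reproduces every disturbance sequence of amplitude $\mu$ within $\eta$. The initial state selects the sequence.

## IV. Model predictive controller

For a norm $V$ on $\mathbb R^d$, consider the one-step min–max problem
$$\mathcal T_\beta V(x)=\min_{v\in\mathbb R^m}\ \max_{\|w\|\le\beta\|x\|}V\big(Ax+B(v+w)\big). \tag{7}$$
Define the *robust margin*
$$\beta^*=\sup\{\beta\ge0:\ \mathcal T_\beta V\le V\text{ for some norm }V\}.$$
It depends only on $(A,B)$. The disturbance in (7) is chosen afresh at each step, so learning plays no part in this definition.

**Lemma 3.**

1. *We have $0<\beta^*\le1/\|B\|$, and $\beta^*=1/\|B\|$ if $m=d$.*
2. *If $0\le\beta<\beta^*$, there are a tame norm $V$ and $\lambda<1$ with $\mathcal T_\beta V\le\lambda V$.*
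3. *If $\beta>\beta^*$, there are a tame norm $V$ and $\lambda>1$ with $\mathcal T_\beta V\ge\lambda V$.*

For $\beta<\beta^*$, take $V$ from part 2 and let $u^m(x)$ be the lexicographically first minimizer in (7). We apply $u=u^m(x)+u^a$, where $u^a$ is the learning component.

**Lemma 4.** *Let $0\le\beta<\beta^*$. There are a neighborhood $\mathcal O\subset\mathcal X$ of the origin and constants $\mu_0,C>0$ and $0<\bar\lambda<1$, all independent of $h$, with the following property. If*
$$x\in\mathcal O,\qquad\|u^a\|\le\mu_0,\qquad\|u^a+h(x)\|\le\beta\|x\|+e,\qquad0\le e\le2\mu_0,$$
*then $u\in\mathbb U$, the next state $x^+$ lies in $\mathcal O$, and $V(x^+)\le\bar\lambda V(x)+Ce$.*

## V. Algorithm and stability

We make two changes to the algorithm of [1]. The MPC component is $u^m$, and the weight update has a dead zone. Let $\varphi_t=\phi_j(x_t)$ be the current features, and start from $K_0=0$. At time $t$:

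1. Apply $u_t=u^m(x_t)+u_t^a$ with $u^a_t=-K_t^\top\varphi_t$, saturated to $\mathbb U$ if necessary.
2. Measure $x_{t+1}$ and compute $\tilde u_t=u_t^a+h(x_t)$.
3. Put $e_t=(1-\beta\|x_t\|/\|\tilde u_t\|)\,\tilde u_t$ if $\|\tilde u_t\|>\beta\|x_t\|$, and $e_t=0$ otherwise.
4. Put $K_{t+1}=\operatorname{Proj}\big(K_t+\theta\varphi_te_t^\top/\|\varphi_t\|^2\big)$.

Here $0<\theta<2$, and $\operatorname{Proj}$ projects column $l$ onto the ball of radius $\bar W_l$. With the hidden layers trained as described in Section III-A, this controller is finite.

**Theorem 2.** *Consider the plant (1) under (1-a)–(1-d).*

1. *Let $0\le\beta<\beta^*$, and take $\mathcal O,\mu_0$ from Lemma 4. Suppose Assumption 1 holds with $u^a_{\max}\le\mu_0$ and $\|\varepsilon_j(x)\|\le\beta\|x\|$. Then the algorithm above regulates every $x_0\in\mathcal O$.*
2. *Let $\beta>\beta^*$ and $\mu>0$. There is a continuous $h$ with*
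$$\|h(x)\|\le\min\{\beta\|x\|,\mu\}$$
*such that, for every finite controller, the initial states whose trajectories leave $\mathcal X$ or satisfy $\inf_t\|x_t\|>0$ are dense in the interior of $\mathcal X$.*

In part 2 the uncertainty is chosen before the controller, so enlarging the network to suit $h$ does not help. This $h$ satisfies Assumption 1 with $W^*=0$ and $\varepsilon_j=h$, for any features obeying the stated bounds.

Theorem 2 answers Problem Statement 1, except at $p=1$, $\beta=\beta^*$.

- For $p>1$, every $\beta$ is tolerated locally and for small weights. Apply part 1 with $\mathcal X$ replaced by a small ball.
- For $p=1$, the threshold is $\beta^*$.
- For $0\le p<1$, no $\beta>0$ is tolerated. Indeed, for $\beta'>\beta^*$ and small $\mu$,
$$\min\{\beta'\|x\|,\mu\}\le(\beta')^p\mu^{1-p}\|x\|^p\le\beta\|x\|^p.$$

The obstruction comes from the fixed size of the controller.

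**Theorem 3.** *Take $\mathcal O,\mu_0$ from Lemma 4 with $\beta=0$. Let $(n_t)$ be any nondecreasing, unbounded sequence of positive integers. There is a controller whose buffer holds at most $n_t$ samples at time $t$ and which regulates every $x_0\in\mathcal O$ for every continuous $h$ with $\|h\|\le\mu_0$.*

This also shows that Definition 1 needs some restriction such as tameness. With arbitrary maps, one real number could encode the whole growing buffer.

## VI. Examples

**Example 1.** Let $x_{t+1}=u_t+h(x_t)$ with $\mathcal X=\mathbb U=[-1,1]$. Then $\beta^*=1$. The input $u\equiv0$ regulates the class $|h(x)|\le\beta|x|$ when $\beta<1$, and no finite controller does so when $\beta>1$.

Learning does not shrink the worst-case tube either. Let $\mu+2\eta\le1$. Apply Theorem 1 with $S=\mu$ for $u\ge0$ and $S=-\mu$ otherwise. The resulting trajectory leaves $\mathcal X$ or has $|x_t|\ge\mu-\eta$ for all $t\ge1$. For the same uncertainty, $u\equiv0$ gives $|x_t|\le\mu+2\eta$ for all $t\ge1$.

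**Example 2.** The wing-rock model of [1] has
$$A=\begin{bmatrix}1&0.05\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.05\end{bmatrix}.$$
For $x=(a,b)$, let $V(x)=\max\{|a|,|a+0.05b|\}$. Then $\|x\|\le\sqrt{1601}\,V(x)$. The choice $v=-400(a+0.1b)$ in (7) gives
$$\mathcal T_\beta V(x)\le\max\{V(x),\beta\|x\|/400\}.$$
With Lemma 3, this yields $9.99<\beta^*\le20$. A reconstruction error $9.99\|x\|$ is therefore tolerated locally and for small weights. Some continuous uncertainty bounded by $20.01\|x\|$ defeats every finite controller.

## VII. Conclusion

For the plants considered here, the quadratic error bound of deep MPC can be relaxed to a linear bound up to the robust margin. No finite controller can guarantee convergence beyond that margin for all continuous uncertainties. An unbounded buffer can, when the amplitude is small.

The lower bound concerns guarantees of the kind given in [1], which hold for every admissible initial state and every realization of the training. The failing initial states are dense, but we do not show that they have positive measure. They may also depend on the realization, so almost sure guarantees for randomized controllers are not excluded. Finally, our uncertainty is only shown to be continuous, which is the regularity assumed in [1]. We make no claim for Lipschitz uncertainties.

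## Appendix

### Proof of Lemma 1

We construct tame, finite-valued maps $\tau_k(\zeta,\vartheta_k)$. The real vector $\vartheta_k$ holds $k$ future values of $\xi$ and the endpoints of $k$ future lists. Put $\tau_0=\pi_0$, with $\vartheta_0$ empty.

Given $\tau_k$, consider
$$y\mapsto\tau_k\big(\Phi(\zeta,\xi,y),\vartheta_k\big). \tag{8}$$
Apply Fact 1 to its finitely many level sets. There is $M_k$ such that, for all $(\zeta,\xi,\vartheta_k)$, this function is locally constant outside fewer than $M_k$ points. Hence it is constant on some member of any list $\mathcal L$ of $M_k$ disjoint compact intervals.

For $\vartheta_{k+1}=(\xi,\mathcal L,\vartheta_k)$, let $\tau_{k+1}(\zeta,\vartheta_{k+1})$ be the triple consisting of

- $\pi_{k+1}(\zeta)$;
- the index of the first member of $\mathcal L$ on which (8) is constant;
- the value of (8) on that member.

If the endpoints do not describe such a list, use a fixed default value. Constancy on an interval is a first-order condition, so $\tau_{k+1}$ is tame. It has finitely many values.

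Now take the data of the lemma, and put $\vartheta_{T-t}=(\xi_{t+1},\mathcal L_{t+1},\dots,\xi_T,\mathcal L_T)$. We choose the intervals successively so that $\tau_{T-t}(\zeta_{t+1},\vartheta_{T-t})$ is constant on $J_0\times\dots\times J_t$.

The choice of $M_T$ provides $J_0$. Suppose the claim holds for some $t<T$. The constant triple names an interval $J_{t+1}\in\mathcal L_{t+1}$ and the value of $\tau_{T-t-1}(\zeta_{t+2},\vartheta_{T-t-1})$ for $y_{t+1}\in J_{t+1}$. Neither depends on $(y_0,\dots,y_t)\in J_0\times\dots\times J_t$, so the claim holds for $t+1$. Since $\tau_k$ determines $\pi_k$ for these lists, the lemma follows. ∎

### Proof of Lemma 2

Apply Lemma 1 with $\pi_0=(\chi_1,I)$ and $\pi_k=\chi_{k+1}$ for $k\ge1$. Put
$$\ell_0=\ell,\qquad\ell_1=\frac{\ell}{2M_0},\qquad\ell_{k+1}=\frac1{2|D|N_k}\quad(k\ge1).$$
Take $G_1=2M_1/\ell_1$ and $G_k=4|D|M_k$ for $k\ge2$. The growth condition then gives $N_k\ell_k\ge2M_k$ for $k\ge1$.

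We proceed in stages. Stage $T$ starts with compact intervals $E_0,\dots,E_T$, where $E_t$ has length $\ell_{T-t}$. Stage $0$ starts with $E_0=I(\zeta_0)$.

Let $\mathcal L_T$ consist of $M_0$ disjoint compact subintervals of $E_T$ of length $\ell_1$. For $t<T$, put $k=T-t$. The interval $E_t$ contains $2M_k-1$ consecutive intervals $[n/N_k,(n+1)/N_k]$ with $n\in\mathbb Z$. Let $\mathcal L_t$ consist of every second one, so that it has $M_k$ disjoint members.

Lemma 1 gives a box $J_0\times\dots\times J_T$. On this box $I(\zeta_{T+1})$ is constant, and so is $\chi_{T-t}(\zeta_{t+2})$ for each $t<T$. Update the intervals as follows.

- For $t<T$ and $k=T-t$, replace $E_t$ by a compact subinterval of $J_t$ of length $\ell_{k+1}$ on which $\Lambda(N_k\,\cdot)$ equals the constant value of $\chi_k(\zeta_{t+2})$.
- Replace $E_T$ by $J_T$.
- Let $E_{T+1}$ be the constant value of $I(\zeta_{T+1})$.

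These intervals have the lengths required at stage $T+1$.

For fixed $t$, the successive intervals $E_t$ are nested and compact. Choose $y_t$ in their intersection. Then $(y_0,\dots,y_T)$ lies in the box of stage $T$, for every $T$. We have $y_0\in I(\zeta_0)$ by the initial choice, and $y_t\in I(\zeta_t)$ by stage $t-1$ when $t\ge1$. Stage $t+k$ gives the equality in (4). ∎

### Proof of Proposition 1

*Step 1: digits.* Put $\alpha_k=\rho_{k-1}-\rho_k$, so that $0\le\alpha_k\le\rho_{k-1}/2$. Fix $x$ with $\rho(x)>0$ and $w$ with $\|w\|\le(1-\delta)\rho_i(x)$. We suppress the argument $x$.

Start with $r_i=w$. Given $r_{k-1}=(1-\delta)\rho_{k-1}q$ with $\|q\|\le1$, let $v_k$ be the first element of $D$ within $\delta$ of $q$. Put
$$r_k=r_{k-1}-\alpha_kv_k=\big((1-\delta)\rho_{k-1}-\alpha_k\big)q+\alpha_k(q-v_k).$$
The coefficient of the first term is nonnegative because $\delta\le1/2$. Hence
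$$\|r_k\|\le(1-\delta)\rho_{k-1}-\alpha_k+\delta\alpha_k=(1-\delta)\rho_k,$$
and the recursion continues. Each $v_k=v_k(x,w)$ is tame. Since $\rho_k\to0$,
$$w=\sum_{k>i}\alpha_k(x)\,v_k(x,w). \tag{9}$$

*Step 2: segments.* Let
$$g_0=\min\Big\{1,\min_{x\in\mathcal X}\|g(x)\mathbf e\|\Big\}>0,\qquad \ell=\eta^2g_0^2/2.$$
For $p\in\mathbb R^d$, let $I(p)=[n\ell,(n+1)\ell]$, where $n$ is the least integer with $n\ell\ge\|p\|^2$. On any fixed ball, this map is tame and finite-valued.

Suppose $a^\top p\ge0$ and $\|a\|\ge g_0$. Then $s\mapsto\|p+sa\|^2$ is strictly increasing on $[0,\eta]$ and gains at least $2\ell$. So each $y\in I(p)$ equals $\|p+sa\|^2$ for exactly one $s\in[0,\eta]$.

*Step 3: a tame recursion.* Let $p_0=\bar x$, and let $a_0$ be a unit vector with $a_0^\top p_0\ge0$. Given $p_t,a_t,z_t$ and $y_t\in I(p_t)$, take $s_t$ from Step 2 and put $x_t=p_t+s_ta_t$. Thus $\|x_t\|^2=y_t$.

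Compute $u_t$ and $z_{t+1}$ from (2), and compute $S_t$. If (6) holds, put
$$p_{t+1}=f(x_t)+g(x_t)\big(u_t+h_i(x_t)+S_t\big),\qquad a_{t+1}=g(x_t)\mathbf e_t.$$
Here $\mathbf e_t=\mathbf e$ if $p_{t+1}^\top g(x_t)\mathbf e\ge0$, and $\mathbf e_t=-\mathbf e$ otherwise. If (6) fails, put $p_{t+1}=0$, $a_{t+1}=a_t$ and $\mathbf e_t=0$. In both cases Step 2 applies again.

Define $w_t=S_t+s_{t+1}\mathbf e_t$. Whenever (6) holds,
$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h_i(x_t)+w_t\big), \tag{10}$$
with $\|w_t-S_t\|\le\eta$ and $\|w_t\|\le(1-\delta)\rho_i(x_t)$.

All $p_t$ lie in one ball, independent of $z_0$, $(\xi_t)$ and $\bar x$. Indeed, $\mathcal X$ and $\mathbb U$ are compact, and (6) bounds $S_t$. Put
$$\zeta_t=(p_t,a_t,z_t,x_{t-1},S_{t-1},\mathbf e_{t-1},x_{t-2},w_{t-2}),$$
with zeros at negative indices. The rules above have the form (3) with $\Phi$ tame. Set
$$I(\zeta_t)=I(p_t),\qquad\chi_k(\zeta_{t+2})=v_{i+k}(x_t,w_t).$$
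Extend $\Phi$, $I$ and $\chi_k$ by constants outside the tame domains just described. None of these maps involves $N_k$ for $k>i$.

*Step 4: consistency.* Apply Lemma 2 with the frequencies $N_{i+1},N_{i+2},\dots$. It supplies the growth constants and a sequence $(y_t)$. At every time at which (6) holds, (4), (5) and (9) give
$$h(x_t)-h_i(x_t)=\sum_{k>i}\alpha_k(x_t)\Lambda(N_ky_t)=\sum_{k>i}\alpha_k(x_t)v_k(x_t,w_t)=w_t.$$
So (10) is the plant equation (1). By induction, $(x_t)$ is the closed-loop trajectory from $x_0$ up to and including the first failure of (6). Finally, $\|x_0-\bar x\|=s_0\le\eta$. ∎

### Proof of Theorem 1

Apply Proposition 1 with $i=0$, $\rho\equiv\bar\rho=\mu+2\eta$ and $\delta=\eta/(\mu+2\eta)$. Then $(1-\delta)\rho_0=\mu+\eta$, so (6) reduces to $x_t\in\mathcal X$. ∎

### Proof of Lemma 3

The operator $\mathcal T_\beta$ is monotone and positively homogeneous, and it preserves tameness. The minimum in (7) exists because $B$ is injective.

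Put $b(V)=\max_{\|w\|\le1}V(Bw)>0$. The inequality
$$\max\{V(p+q),V(p-q)\}\ge V(q) \tag{11}$$
gives
$$\mathcal T_\beta V(x)\ge\beta\,b(V)\|x\|. \tag{12}$$
The function $(p,r)\mapsto\max_{\|w\|\le1}V(p+rBw)$ is convex. It is even in $r$, and hence nondecreasing for $r\ge0$. So the inner maximum in (7) is jointly convex and absolutely homogeneous in $(x,v)$. Together with (12), this shows that $\mathcal T_\beta V$ is a norm when $\beta>0$.

Choose $L$ such that $A_L=A+BL$ has spectral radius less than one. Choose a centered ellipsoid $\Sigma$ with $A_L\Sigma\subset\gamma\Sigma$, where $0<\gamma<1$.

*Part 1.* The norm with unit ball $\Sigma$ satisfies $\mathcal T_\beta V\le V$ for small $\beta$, so $\beta^*>0$.

Suppose $\mathcal T_\beta V\le V$. Apply (12) at $x=Bw$, where $\|w\|=1$ and $\|Bw\|=\|B\|$. This gives $b(V)\ge\beta b(V)\|B\|$, so $\beta\le1/\|B\|$. If $m=d$, the Euclidean norm and $v=-B^{-1}Ax$ attain this bound.

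*Part 2.* Take $\beta_1>\beta$ and a norm $V_1$ with $\mathcal T_{\beta_1}V_1\le V_1$. Let $\Omega$ be its unit ball. Let $V$ be the norm with unit ball $\Omega+\nu\Sigma$, where $\nu>0$.

If $V(x)=1$, write $x=x'+x''$ with $x'\in\Omega$ and $x''\in\nu\Sigma$. Then $V_1(x')=1$, since otherwise $x$ would be an interior point. For small $\nu$ we therefore have $\beta\|x\|\le\beta_1\|x'\|$ for all such $x$.

Use $v=v'+Lx''$, where $v'$ is optimal for $\mathcal T_{\beta_1}V_1(x')$. Every successor lies in $\Omega+\gamma\nu\Sigma$, which is a compact subset of the interior of $\Omega+\nu\Sigma$. Thus $\mathcal T_\beta V\le\lambda V$ with $\lambda<1$.

To obtain a tame norm, choose $s>0$ with $(1+s)\lambda<1$ and a polyhedral norm $\tilde V$ with $V\le\tilde V\le(1+s)V$. Then $\mathcal T_\beta\tilde V\le(1+s)\lambda\tilde V$.

*Part 3.* For $\lambda\ge1$, define tame norms
$$V^\lambda_0=\|\cdot\|,\qquad V^\lambda_{n+1}=\max\{\|\cdot\|,\ \lambda^{-1}\mathcal T_\beta V^\lambda_n\}.$$
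By induction they are nondecreasing in $n$, and $V_n^\lambda\ge\lambda^{-n}V_n^1$.

Suppose $\beta b(V_n^1)\le1$ for all $n$. The choice $v=Lx$ gives
$$V^1_{n+1}(x)\le2\|x\|+V_n^1(A_Lx),$$
so $V_n^1(x)\le2\sum_{k\ge0}\|A_L^kx\|$. The sequence then converges to a norm $V_\infty$, uniformly on the unit sphere by Dini's theorem. For every $s>0$ and all large $n$,
$$\mathcal T_\beta V_\infty\le(1+s)\mathcal T_\beta V_n^1\le(1+s)V_\infty.$$
This contradicts $\beta>\beta^*$.

Hence $\beta b(V_n^1)\ge\lambda^{n+1}$ for some $n$ and some $\lambda>1$. Put $V=V_n^\lambda$. By (12), $\lambda^{-1}\mathcal T_\beta V\ge\|\cdot\|$. Therefore $\lambda^{-1}\mathcal T_\beta V=V^\lambda_{n+1}\ge V$. ∎

### Proof of Lemma 4

Since $V(Ax+Bu^m(x))\le V(x)$ and $B$ is injective, $u^m(x)=O(\|x\|)$. Write $u^a+h(x)=w+w'$ with $\|w\|\le\beta\|x\|$ and $\|w'\|\le e$. By (1-b) and (1-c), uniformly in $w$,
$$x^+=Ax+B\big(u^m(x)+w\big)+o(\|x\|)+g(x)w'.$$
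Fix $\bar\lambda\in(\lambda,1)$, and let $C$ be the maximum of $V(g(x)v)$ over $x\in\mathcal X$ and $\|v\|\le1$.

For small $r>0$, the set $\mathcal O=\{V\le r\}$ lies in $\mathcal X$. On this set we also have $\|u^m(x)\|\le u_{\max}/2$ and $V(x^+)\le\bar\lambda V(x)+Ce$. It remains to choose $\mu_0\le u_{\max}/2$ with $2C\mu_0\le(1-\bar\lambda)r$. ∎

### Proof of Theorem 2

*Part 1.* Put $\tilde K_t=K_t-W^*$, so that $\tilde u_t=-\tilde K_t^\top\varphi_t+\varepsilon_j(x_t)$. While $x_t\in\mathcal O$, the projection and the dead zone give
$$\|u_t^a\|\le\mu_0,\qquad\|\tilde u_t\|\le\beta\|x_t\|+\|e_t\|,\qquad\|e_t\|\le\|\tilde K_t^\top\varphi_t\|\le2\mu_0.$$
By Lemma 4, the state stays in $\mathcal O$, saturation is inactive, and
$$V(x_{t+1})\le\bar\lambda V(x_t)+C\|e_t\|.$$

The definition of $e_t$ yields
$$e_t^\top\tilde K_t^\top\varphi_t=e_t^\top\big(\varepsilon_j(x_t)-\tilde u_t\big)\le\|e_t\|\big(\beta\|x_t\|-\|\tilde u_t\|\big)=-\|e_t\|^2.$$
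Projection does not increase the distance to $W^*$, so
$$\|\tilde K_{t+1}\|_F^2\le\|\tilde K_t\|_F^2-\frac{\theta(2-\theta)}{\sigma^2}\|e_t\|^2.$$
Thus $e_t\to0$, and consequently $x_t\to0$.

*Part 2.* Choose $\beta'$ and $\delta\in(0,1/2]$ with $\beta^*<\beta'<(1-\delta)\beta$. We use (5) with $\rho(x)=\min\{\beta\|x\|,\mu\}$ and $\bar\rho=\mu$. Then
$$\rho_i(x)=\beta\min\{\|x\|,R_i\},\qquad R_i=2^{-i}\mu/\beta.$$
Take $V,\lambda$ from part 3 of Lemma 3 for $\beta'$, and fix $\lambda'\in(1,\lambda)$.

*Step 1: expansion near the origin.* We claim that there is $R>0$ such that
$$\max_{\|w\|\le\beta'\|x\|}V\big(f(x)+g(x)(v+w)\big)\ge\lambda'V(x) \tag{13}$$
for all $\|x\|\le R$ and $v\in\mathbb R^m$.

Near the origin $f(x)=O(\|x\|)$, and the least singular value of $g(x)$ is bounded below. So there is $C'$ such that $w=0$ gives (13) whenever $\|v\|\ge C'\|x\|$. For the remaining $v$, uniformly in $v$ and $w$,
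$$f(x)+g(x)(v+w)=Ax+B(v+w)+o(\|x\|).$$
In that case (13) follows from $\mathcal T_{\beta'}V\ge\lambda V$.

*Step 2: an opponent at each scale.* Choose $i_0$ with $R_{i_0}\le R$. Let $i\ge i_0$, and suppose $N_1,\dots,N_i$ are fixed. For $x\in\mathcal X$, let $S^{(i)}(x,u)$ be the lexicographically first maximizer of
$$V\big(f(x)+g(x)(u+h_i(x)+w)\big)\quad\text{over}\quad\|w\|\le(\beta'/\beta)\rho_i(x).$$
Put $S^{(i)}=0$ for $x\notin\mathcal X$. This map is tame.

Let $c=\min_{x\in\mathcal X}V(g(x)\mathbf e)>0$ and $r_i=c\beta'R_i/\lambda'$. If $x\in\mathcal X$ and $V(x)\ge r_i$, then for every $u$,
$$V\Big(f(x)+g(x)\big(u+h_i(x)+S^{(i)}(x,u)\big)\Big)\ge\lambda'r_i. \tag{14}$$
For $\|x\|\le R_i$ this follows from (13). For $\|x\|>R_i$ it follows from (11) with $q=\beta'R_i\,g(x)\mathbf e$.

Choose $0<\eta_i\le1/(i+1)$ so small that

- $\eta_i\le(1-\delta-\beta'/\beta)\rho_i(x)$ whenever $V(x)\ge r_i$;
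- $V(g(x)w)\le(\lambda'-1)r_i$ whenever $x\in\mathcal X$ and $\|w\|\le\eta_i$;
- $V(x)\le r_i$ whenever $\|x\|\le\eta_i$.

*Step 3: one function for all controllers.* Replace the real constants in the formulas of an architecture by variables, and append these variables to $\xi$. Wherever the formulas fail to define a unique admissible output, set the output to zero. There are countably many formulas without real constants. Hence countably many architectures produce all finite controllers.

List them as $(\mathcal A_i)_{i\ge i_0}$, with each occurring infinitely often. Put $N_k=1$ for $k\le i_0$. Once $N_1,\dots,N_i$ are chosen, Proposition 1 applied to $\mathcal A_i$, $S^{(i)}$ and $\eta_i$ gives constants $G_k^{(i)}$ for $k>i$. For $k>i_0$, choose integers recursively with
$$N_k\ge N_{k-1}\max\big\{1,\ G^{(i_0)}_k,\dots,G_k^{(k-1)}\big\}.$$
The right side depends only on $N_1,\dots,N_{k-1}$. This defines one function $h$ to which Proposition 1 applies for every $i\ge i_0$.

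*Step 4: failure.* Take a finite controller and an interior point $\bar x\ne0$ of $\mathcal X$. There are arbitrarily large $i$ such that $\mathcal A_i$ produces this controller and $V(\bar x)\ge2r_i$. For each such $i$, Proposition 1 gives $x_0$ within $\eta_i$ of $\bar x$. The third condition on $\eta_i$ gives $V(x_0)\ge r_i$.

Suppose $x_0,\dots,x_t$ lie in $\mathcal X\cap\{V\ge r_i\}$. The first condition on $\eta_i$ gives (6) at all these times, so
$$\|h(x_t)-h_i(x_t)-S^{(i)}(x_t,u_t)\|\le\eta_i.$$
By (14) and the second condition,
$$V(x_{t+1})\ge\lambda'r_i-(\lambda'-1)r_i=r_i.$$
Hence the trajectory leaves $\mathcal X$ or satisfies $V(x_t)\ge r_i$ for all $t$. Since $\eta_i\to0$, such initial states are dense in the interior of $\mathcal X$. ∎

### Proof of Theorem 3

Let $\Delta_t$ be the maximum, over all $(n_t+1)$-tuples in $\mathcal X$, of the least pairwise distance. This sequence is nonincreasing, and it tends to zero by compactness.

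The buffer stores pairs $(x_s,h(x_s))$. At time $t$, let $x_s$ be a stored state nearest to $x_t$. Put $d_t=\|x_t-x_s\|$ and $u^a_t=-h(x_s)$. If the buffer is empty, put $d_t=\infty$ and $u_t^a=0$. Apply $u^m(x_t)+u_t^a$, and store $(x_t,h(x_t))$ if $d_t>\Delta_t$.

The stored states are more than $\Delta_t$ apart, so there are at most $n_t$ of them. Lemma 4 applies with $e=\|u_t^a+h(x_t)\|\le2\mu_0$, so the state stays in $\mathcal O$ and the inputs stay in $\mathbb U$.

Fix $r>0$. Once $\Delta_t<r$, every state with $d_t>r$ is stored. These states are more than $r$ apart, so there are finitely many of them. Thus $d_t\to0$. Uniform continuity of $h$ on $\mathcal X$ gives $u_t^a+h(x_t)\to0$, and Lemma 4 gives $x_t\to0$. ∎
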